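# MaskSketch: Memory Limits of Arbitrary Partial Key Query over Bit Masks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CocoSketch estimates the size of any flow of any partial key to within an ε fraction of the traffic, using $O(\varepsilon^{-2})$ buckets. We ask how far the exponent 2 can be lowered when a partial key may be any subset of the bits of an $n$-bit full key. Write $n=c\log_2(1/\varepsilon)$ with $c\ge1$, require constant success probability per query, and ignore factors polynomial in $n$.

For *oblivious* sketches, which consist of additive counters and reservoirs and include the hardware-friendly CocoSketch, we prove that the optimal memory is $\varepsilon^{-2+\Theta(1/c)}$. We then give an adaptive one-pass sketch with memory $\varepsilon^{-2+\Omega(1/(\sqrt c\log 2c))}$. Obliviousness therefore costs a polynomial factor for every sufficiently large constant $c$. For unrestricted sketches we prove a lower bound of $\varepsilon^{-2+O(1/\log c)}$ for $c\ge4$, and we find the exact exponent for $c\le1.86$. The unrestricted exponent remains open for larger $c$. The results are asymptotic and concern memory, not update time.

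**Keywords:** Sketch; Arbitrary Partial Key Query; Lower Bound

## 1 INTRODUCTION

An operator often learns which flow key matters only after the traffic has passed. Zhang et al. [1] formalize this need as the *arbitrary partial key query* problem. Their solution, CocoSketch, keeps a weighted sample of full keys and aggregates it at query time. Its hardware-friendly version also removes all dependencies between buckets.

Like any uniform sample, this version needs on the order of $\varepsilon^{-2}$ buckets to reach additive error $\varepsilon N$ on $N$ packets. This raises two questions. Can a sketch use less memory and still support every subset of the header bits? And does an architecture like the hardware-friendly one lose anything?

Earlier work answers the first question only at the extremes. Sampling is essentially optimal when $1/\varepsilon$ is polynomial in $n$ [2]. Discrepancy methods beat sampling when $n<4.8\log_2(1/\varepsilon)$ [3, 4].

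We present **MaskSketch**, a family of sketches that beats sampling for every constant $c=n/\log_2(1/\varepsilon)$, together with lower bounds (Table 1). Our main result is the lower bound for oblivious sketches. It allows arbitrary counter coefficients and an arbitrary decoder. One version of MaskSketch matches it, and an adaptive version surpasses it.

| Sketch class | Upper bound | Lower bound |
|---|---|---|
| CocoSketch [1] | $2$ | |
| Discrepancy coresets [3, 4] | $1+0.208c$ | |
| Oblivious (Theorems 1, 2) | $2-\Omega(1/c)$ | $2-O(1/c)$ |
| Unrestricted (Theorems 3, 4) | $2-\Omega\big(1/(\sqrt c\log 2c)\big)$ | $2-O(1/\log c)$ for $c\ge4$ |
| Unrestricted, $c\le1.86$ (Theorem 5) | exact | exact |

**Table 1: The exponent $e$ in the memory bound $\varepsilon^{-e}$.**

## 2 BACKGROUND AND MOTIVATION

### 2.1 Partial Keys as Bit Masks

A full key is a string $x\in\{0,1\}^n$, and $f(x)$ is its packet count. A packet of integer weight counts as that many unit packets. A flow of a partial key is a pattern $y\in\{0,1,*\}^n$, which we identify with the subcube of keys that match it. We write $A_y(x)=\mathbf 1[x\in y]$, so the flow has size $f(y)=\langle A_y,f\rangle$.

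**Definition 1 (ε-sketch).** *An ε-sketch is a randomized one-pass summary that, for every fixed stream of $N$ packets and every fixed pattern $y$, estimates $f(y)$ within $\varepsilon N$ with probability at least $2/3$. We write $S(n,\varepsilon)$ for the fewest bits of memory that an ε-sketch can use.*

Logarithms are binary. We assume $2^{-n}\le\varepsilon\le1/4$ and put $\lambda=\log(1/\varepsilon)$ and $c=n/\lambda$. We also assume $N\le2^{10n}$, so that a counter takes $O(n)$ bits. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $n$.

### 2.2 Oblivious Sketches

**Definition 2 (Oblivious sketch).** *Before the stream, an oblivious sketch draws, from any distribution, an abelian group $G$ with $|G|\le2^K$, a map $\phi:\{0,1\}^n\to G$, and sets $B_1,\dots,B_k\subseteq\{0,1\}^n$. Its state consists of:*

- *the additive part $\sum_xf(x)\phi(x)$;*
- *for each $B_j$, a reservoir holding a key $x\in B_j$ drawn with probability proportional to $f(x)$. The draws are independent, and a reservoir is empty if its set has no traffic.*

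*The decoder is arbitrary and knows $G$, $\phi$ and the sets. The size of the sketch is $K+k$.*

The additive part covers wrap-around counters and XOR cells, including the counter arrays of Count-Min and Count Sketch on any collection of keys. The hardware-friendly CocoSketch with exact replacement probabilities is oblivious: its value fields are additive, and its key fields are reservoirs. The basic CocoSketch is outside this class.

### 2.3 Existing Solutions and Limitations

**Sampling.** One CocoSketch array with $l$ buckets has variance $f(y)(N-f(y))/l$ [1, Lemma 5]. Liberty et al. [2, Theorem 17] show that the resulting $n/\varepsilon^2$ bits are necessary, up to an iterated logarithm, when $1/\varepsilon\le\mathrm{poly}(n)$. Their theorem does not cover smaller ε.

**Discrepancy.** Subcubes have hereditary discrepancy $(2/\sqrt3)^{n+o(n)}$ [3]. With streaming coresets [4], this gives memory about $(2/\sqrt3)^n/\varepsilon$, which is worse than sampling for $c\ge5$.

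**Polynomial approximation.** A low-degree approximation of $A_y$ reduces all queries to a common set of counters, as in [5]. Error ε requires degree $\Theta(\sqrt{n\lambda})$ [6]. The resulting memory, $\varepsilon^{-\Omega(\sqrt c)}$, is again worse than sampling for large $c$.

## 3 OVERVIEW

### 3.1 Sampling the Residual

We approximate $A_y$ only coarsely, by a function $L_y$ whose total $\langle L_y,f\rangle$ can be read from counters. A sample estimates the residual $\langle A_y-L_y,f\rangle$. This is the classical method of control variates. Accuracy $2^{-t}$ costs $2^{O(\sqrt{nt})}$ counters and shrinks the sample by a factor $4^t$. We can afford $t=\Theta(\lambda^2/n)=\Theta(\lambda/c)$.

### 3.2 Letting the Sample Choose the Counters

Two keys of the same flow can disagree only on wildcard bits. A few sampled keys of $y$ therefore span a subcube of $y$ that is close to almost all of the traffic in $y$. Near that subcube, a polynomial of lower degree suffices. This observation comes from an agnostic learning algorithm of Diakonikolas, Kane and Ren [7]. We use it to choose counters for all queries at once. The counters now depend on sampled keys, which Definition 2 forbids.

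### 3.3 Why Oblivious Sketches Cannot Follow

Our hard stream depends on the query. Half of its keys are uniform, and half come from a distribution on which $A_y$ is hard to approximate.

We perturb the weights of the second half so that $f(y)$ moves. We then restore the counters by adjusting the weights of the uniform half. The counters were chosen without knowledge of $y$, so these adjustments nearly cancel one another. The whole perturbation is then small enough to hide in random weights.

## 4 DETAILED DESIGN

Let $Z_y(x)$ be the number of fixed bits of $y$ on which $x$ disagrees with $y$. The first two designs use the following polynomial, a form of the small-error approximation of [6].

**Lemma 1.** *For integers $1\le t\le r$, there is a polynomial $p_{r,t}(\zeta)=\sum_ja_j\zeta^j$ of degree $d\le6\sqrt{rt}$ such that*
$$p_{r,t}(0)=1,\qquad |p_{r,t}(i/r)|\le2^{-t}\quad(i=1,\dots,r),\qquad \sum_j|a_j|\le7^d .$$

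### 4.1 Oblivious MaskSketch

**Data structure.** Let $t=\lfloor\lambda^2/(2500n)\rfloor$. If $t=0$, use CocoSketch alone. Otherwise take the coefficients $a_j$ and the degree $d$ of $p_{n,t}$, and keep two components:

- One hardware-friendly CocoSketch array with $l=\lceil6\cdot4^{-t}\varepsilon^{-2}\rceil$ buckets and a pairwise independent hash function.
- Counters for $D=4^t196^d$ independent sequences. Each sequence has $d$ independent uniform literals of the form "$x_i=b$". For $0\le j\le d$, counter $(s,j)$ counts the packets that satisfy the first $j$ literals of sequence $s$.

**Query.** Say that $y$ *forbids* the literal "$x_i=b$" if $y_i=1-b$. Define
$$L_y(x)=\frac1D\sum_{s,j}a_j2^j\,\mathbf 1[\text{each of the first $j$ literals of $s$ holds at $x$ and is forbidden by $y$}].$$
The counters give $\langle L_y,f\rangle$ exactly. With $\tilde f$ denoting the CocoSketch table, return $\langle L_y,f\rangle+\langle A_y-L_y,\tilde f\rangle$.

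### 4.2 Adaptive MaskSketch

Put $\rho=\sqrt c\log(2c)$, $r=\lceil n/\rho\rceil$ and $t=\lfloor\kappa\lambda/\rho\rfloor$, where κ is a small absolute constant. If $2^t<3n$, use CocoSketch alone. Otherwise let $d$ be the degree of $p_{r,t}$, and let $m$ be the least power of two with $m\ge24\varepsilon^{-2}$.

**Insertion.** Lay the packets along the interval $[0,N)$. Cut the line into epochs $[0,1),[1,2),[2,4),\dots$, and cut each epoch into $m$ equal strata. Choose a uniform point in each stratum. When the stream reaches that point, buffer the current key, with the length of the stratum as its weight.

Whenever the buffer holds a *batch* of $b=m/2^t$ keys, replace it by:

1. $g=3n2^t$ *anchors*, drawn independently and uniformly from the batch;
2. a separate sample of $b/2^t$ keys, drawn in the same way;
3. the counters $\sum_{x\in\text{batch}}\mathbf 1[Z_u(x)\le r]\prod_{i\in I}x_i$, for every set $I$ of at most $d$ bits and every *core* $u$.

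A core is the smallest subcube containing some nonempty set of at most $\lfloor n/r\rfloor+1$ anchors.

**Query.** Count the keys still in the buffer exactly. For each summarized batch, set $L_y=0$ if no anchor lies in $y$. Otherwise let $u$ be one anchor in $y$. While some anchor $x\in y$ has $Z_u(x)>r$, enlarge $u$ to the smallest subcube containing $u$ and $x$. Then set
$$L_y(x)=\mathbf 1[Z_u(x)\le r]\;p_{r,t}(Z_y(x)/r).$$
Read the batch total of $L_y$ from the counters, and estimate the batch total of $A_y-L_y$ from the sample in item 2. Return the weighted sum of all contributions.

### 4.3 High-accuracy MaskSketch

This version has a parameter $\delta\in[1/4,1/2]$. It counts the Walsh characters $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$ exactly for $|I|\le\delta n$. It evaluates the remaining part of $A_y$ on a weighted set of keys. That set is maintained by kernel halving [8, 9], with kernel $(1-2\delta)^{\mathrm{dist}(x,x')}$ for the Hamming distance. Details are in §A.5.

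## 5 ANALYSIS

This section states and interprets the results. The proofs are in Appendix A.

### 5.1 Oblivious Sketches

**Theorem 1.** *Oblivious MaskSketch is unbiased, has variance at most $\varepsilon^2N^2/3$ on every pattern, and uses $\tilde O(\varepsilon^{-2+1/(1250c)})$ bits.*

**Theorem 2.** *There is an absolute constant $C$ such that every oblivious ε-sketch has size $\Omega(\varepsilon^{-2+C/c})$. This holds even if streams have at most $\varepsilon^{-5}$ packets.*

**Interpretation.** Up to factors polynomial in $n$, the best oblivious sketch saves a factor $2^{\Theta(\lambda^2/n)}$ over CocoSketch. When $\varepsilon\ge2^{-\sqrt n}$, it needs size $\Omega(\varepsilon^{-2})$, however many counters each packet may update.

### 5.2 Unrestricted Sketches

**Theorem 3.** *Adaptive MaskSketch is unbiased, has variance at most $\varepsilon^2N^2/3$ on every pattern, and uses $\tilde O(\varepsilon^{-2+\kappa/(\sqrt c\log 2c)})$ bits.*

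**Theorem 4.** *For $c\ge4$, $S(n,\varepsilon)=\tilde\Omega(\varepsilon^{-2+3.2/\log(c/2)})$.*

**Interpretation.** CocoSketch's exponent can be lowered for every constant $c$, but the possible gain tends to zero as $c$ grows. For every sufficiently large constant $c$, Theorems 2 and 3 separate oblivious from adaptive sketches by a factor $\varepsilon^{-\Omega(1/(\sqrt c\log c))}$.

### 5.3 Exact Exponent at High Accuracy

Let $H$ be the binary entropy. Put $\beta=\log(2/\sqrt3)$ and
$$\alpha_0=H\!\left(\tfrac12-\tfrac1{2\sqrt3}\right)-\beta\approx0.5365,\qquad \alpha_1=H(\tfrac14)-\beta\approx0.6038,\qquad \alpha_2=\tfrac12+\tfrac14\log3\approx0.8962 .$$

**Theorem 5.** *For fixed $\alpha\in[\alpha_0,1]$, $S(n,2^{-\alpha n})=2^{(s(\alpha)+o(1))n}$, where*
$$s(\alpha)=\begin{cases}\alpha+\beta,&\alpha_0\le\alpha\le\alpha_1,\\ H(\delta),&\alpha_1\le\alpha\le\alpha_2,\\ 1,&\alpha_2\le\alpha\le1,\end{cases}$$
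*and $\delta\in[\frac14,\frac12]$ solves $H(\delta)+\delta\log3=2\alpha$.*

**Interpretation.** The discrepancy bound of [3, 4] is optimal among all sketches on the first interval, and it is exponentially suboptimal beyond it. An exact table becomes optimal only at error about $2^{-0.896n}$. By comparison, sampling already costs as much as that table at error $2^{-n/2}$.

### 5.4 The Remaining Gap

We do not close the gap between Theorems 3 and 4. The next theorem shows what a much better sketch would imply. Define
$$\Delta(c)=2-\limsup_{n\to\infty}\frac{\log S(n,2^{-n/c})}{n/c}.$$
Let $s_m$ be the least $s$ for which the $+1$ entries of the $2^m\times2^m$ Walsh–Hadamard matrix form a union of $s$ sets, each the complement of a union of $s$ combinatorial rectangles.

**Theorem 6.** *If $\Delta(c)\ge c^{-o(1)}$ as $c\to\infty$, then $s_m=m^{\omega(1)}$.*

**Interpretation.** A sketch that comes close to Theorem 4 would give a superlogarithmic lower bound on the $\Sigma_2$ communication complexity of inner product. That question goes back to Babai, Frankl and Simon [10], and we know of no solution.

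## 6 RELATED WORK

**Queries chosen after the stream.** CocoSketch builds on Unbiased SpaceSaving [11]. The closest lower bound to ours is [2]. Subcube heavy hitters [12] and projected frequency statistics [13] concern other queries on a subset of coordinates chosen late.

**Tools for the upper bounds.** Besides the idea from [7], we use the self-balancing walk [8] with the analysis of [9]. The constant $2/\sqrt3$ and the use of weighted singular values come from [3]. Weighted Fourier factorizations like the one in §A.5 are also used for private marginals [14].

**Tools for the oblivious lower bound.** Lemma 2 below is a form of Sherstov's pattern matrix method [15]. Short integer kernel vectors have been used to transfer lower bounds from real to integer sketches [16]. The step we add is to repair a query-dependent perturbation with query-independent keys, which lets the pattern matrix bound apply to an arbitrary additive sketch.

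## 7 CONCLUSIONS

When every bit mask is a partial key, counters and reservoirs can lower CocoSketch's memory exponent by $\Theta(1/c)$ and no more. For large $c$, letting sampled keys choose the counters lowers it further.

Our constructions have large constants and do not have constant update time, and we have not implemented them. The main open question is where $\Delta(c)$ lies between $\Omega(1/(\sqrt c\log c))$ and $O(1/\log c)$.

## A PROOFS

### A.1 Oblivious Upper Bound

**Proof of Lemma 1.** Let $T_j$ be the Chebyshev polynomial of degree $j$. For $1\le i\le t$, put
$$d_i=\lceil\sqrt{r/i}\,\rceil,\qquad b_i=\frac ri\Big(1-\cos\frac\pi{2d_i}\Big)\le2 .$$
Put $d_0=\lceil2\sqrt{rt}\,\rceil$ and
$$p_{r,t}(\zeta)=\frac{T_{d_0}(1+t/r-\zeta)}{T_{d_0}(1+t/r)}\prod_{i=1}^tT_{d_i}(1-b_i\zeta).$$
Every factor equals 1 at zero. The $i$-th factor of the product is bounded by 1 on $[0,1]$ and vanishes at $i/r$. On $[t/r,1]$ the fraction has absolute value at most $2^{-t}$, because
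$$T_{d_0}(1+t/r)\ge\tfrac12\big(1+\sqrt{t/r}\big)^{d_0}\ge2^{2t-1}.$$
The degree is at most $4\sqrt{rt}+t+1\le6\sqrt{rt}$.

The sum of absolute coefficients is submultiplicative, and it is at most 3 for each affine argument above. The recurrence $T_{j+1}(z)=2zT_j(z)-T_{j-1}(z)$ therefore bounds it by $7^j$ for a factor of degree $j$. □

**Proof of Theorem 1.** The case $t=0$ follows from [1, Lemma 5], so let $t\ge1$.

A uniform literal holds at $x$ and is forbidden by $y$ with probability $Z_y(x)/(2n)$. So $L_y(x)$ is an average of $D$ independent terms, each with mean $p_{n,t}(Z_y(x)/n)$ and absolute value at most $14^d$. Hence $R=A_y-L_y$ satisfies
$$\mathbb E R(x)^2\le4^{-t}+196^d/D=2\cdot4^{-t}.$$

Given $R$ and the hash function, $\langle R,\tilde f\rangle$ has mean $\langle R,f\rangle$. Its variance is the sum of $f(x)f(x')(R(x)-R(x'))^2$ over unordered pairs of keys that share a bucket. Averaging over the hash function bounds this by $(N/l)\sum_xf(x)R(x)^2$. So the estimate is unbiased, with variance at most $2\cdot4^{-t}N^2/l\le\varepsilon^2N^2/3$.

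Finally, $d\le0.12\lambda$ and $t\le\lambda/2500$ give $D\le1/\varepsilon$, and $l=O(\varepsilon^{-2+1/(1250c)})$. □

### A.2 Oblivious Lower Bound

We use the following theorem of [6]. There is a constant $a>0$ such that, for integers $2\le t\le h$, every real polynomial that is pointwise within $2^{-t}$ of $\mathbf 1[z=0]$ on $\{0,1\}^h$ has degree at least $a\sqrt{ht}$.

Theorem 2 is trivial for $c\le C/2$, so we may assume that $c$ is large. Put
$$h=\lfloor n/2\rfloor,\qquad d=\lceil2\lambda\rceil,\qquad t=\max\{2,\lceil d^2/(a^2h)\rceil\},\qquad \eta=2^{-t}.$$
Then $t\le h$ and $t=O(1+\lambda/c)$. By linear programming duality, there is a function $\psi:\{0,1\}^h\to\mathbb R$ with $\|\psi\|_1=1$ and $\psi(0)\ge\eta$ that is orthogonal to all polynomials of degree less than $d$.

**The query.** Fix $h$ disjoint pairs of bits. The random pattern $y$ selects a uniform bit from each pair and fixes the selected bits to a uniform string $\xi\in\{0,1\}^h$.

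To draw a key $x$ from the distribution $\mathcal D_y$, draw $z$ with probability $|\psi(z)|$, set the selected bits to $\xi\oplus z$, and make the other bits uniform. Put $s_y(x)=\operatorname{sign}\psi(z)$. Averaged over $y$, the key $x$ is uniform. For each $y$, the event $x\in y$ has probability $\psi(0)$ and implies $s_y(x)=1$.

**Lemma 2.** *For every vector-valued function γ on $\{0,1\}^n$ that does not depend on $y$,*
$$\mathbb E_y\big\|\mathbb E_{x\sim\mathcal D_y}\,s_y(x)\gamma(x)\big\|^2\le2^{-d}\,\mathbb E_{x\text{ uniform}}\|\gamma(x)\|^2 .$$

*Proof.* Expand $\gamma=\sum_I\hat\gamma(I)\chi_I$. The mean of $s_y\chi_I$ under $\mathcal D_y$ is zero unless every bit of $I$ is selected. In that case it equals $\chi_J(\xi)\sum_z\psi(z)\chi_J(z)$, where $J$ is the set of pairs that $I$ meets. The last sum has absolute value at most 1, and it vanishes if $|I|<d$.

Averaging the squared norm over ξ removes the cross terms. A given set $I$ is selected with probability at most $2^{-|I|}$. Parseval's identity finishes the proof. □

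**Relations.** Fix the setup $G,\phi,B_1,\dots,B_k$, and let $M=\max\{1,K+k\}$. Consider a list of keys $q_1,q_2,\dots$, with repetitions allowed. The *load* of index $i$ is
$$\omega_i=\sum_{j:\,q_i\in B_j}\frac1{|\{i':q_{i'}\in B_j\}|}.$$
Call $i$ *light* if $\omega_i\le1$. A *relation* is a vector $v$ with entries in $\{-1,0,1\}$, supported on light indices, such that $\sum_iv_i\phi(q_i)=0$. Extending the list cannot increase a load, so a relation padded with zeros remains a relation.

**Lemma 3.** *Let $\mathbf q=(q_1,\dots,q_m)$ be independent uniform keys. Depending only on $\mathbf q$ and the setup, one can label each key $x$ good or bad and define $\gamma(x)\in\mathbb R^m$ so that:*

1. *If $x$ is good, then $(\gamma(x),1)$ lies in the real span of the relations of the list $(\mathbf q,x)$. If $x$ is bad, then $\gamma(x)=0$.*
2. *For an independent uniform $x$, $\ \mathbb P[x\text{ is bad}]\le2M/m$ and $\mathbb E\|\gamma(x)\|^2\le2M/m$.*

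*Proof.* The loads of $(\mathbf q,x)$ sum to at most $k$, so at most $k$ indices are not light. Take a maximal set $J$ of light indices that supports no nonzero relation. Its subset sums in $G$ are distinct, so $|J|\le K$. Every other light index $i$ has a relation supported on $J\cup\{i\}$ and nonzero at $i$. These relations are linearly independent. So the span of all relations has codimension at most $M$.

Let Π be the orthogonal projection onto the complement of this span, and let $\ell=\Pi_{m+1,m+1}$. The $m+1$ keys are exchangeable, so $\mathbb E\ell\le M/(m+1)$. Call $x$ good if $\ell\le1/2$, and in that case define
$$(\gamma(x),1)=\frac{(I-\Pi)e_{m+1}}{1-\ell}.$$
Then $\|\gamma(x)\|^2=\ell/(1-\ell)\le2\ell$. Markov's inequality bounds the probability that $x$ is bad. □

**Proof of Theorem 2.** Put $m=\lfloor(\eta/(5000\varepsilon))^2\rfloor$, and note that $m\le2^d$. We show that $M\le\eta^2m/10^4$ is impossible. This gives $M=\Omega(\eta^4\varepsilon^{-2})$, which is the theorem.

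*Step 1: the stream.* Put $Q=\lceil8m/\eta\rceil$ and $T=\lceil90Q\sqrt m\,\rceil$. Draw $y$, then independent uniform keys $q_1,\dots,q_m$, then independent keys $x_1,\dots,x_m$ from $\mathcal D_y$. Give these $2m$ entries independent integer weights $W_i$ with
$$\mathbb P[W_i=j]\ \propto\ \max\{0,\,T-|j-2T|\}^2 .$$
The weights lie in $[T,3T]$, so $N\le6Tm\le\varepsilon^{-5}$. Let $\mathbf a\in\{0,1\}^{2m}$ mark the entries that match $y$, so that $f(y)=\langle\mathbf a,W\rangle$. The input is independent of the setup and of the decoder's coins, and we fix both.

*Step 2: a direction that the counters cannot see.* Define
$$u=\sum_{i=1}^ms_y(x_i)\gamma(x_i),\qquad v=\Big(u,\ \big(s_y(x_i)\mathbf 1[x_i\text{ is good}]\big)_{i\le m}\Big)\in\mathbb R^{2m}.$$
By Lemma 3, $v$ lies in the span of the relations of the full list. The $x_i$ are independent given $y$ and $\mathbf q$, so Lemmas 2 and 3 give
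$$\mathbb E\|u\|^2\le\big(m+m^22^{-d}\big)\frac{2M}m\le4M .$$
The expected number of bad $x_i$ is at most $2M$. The number of $x_i$ in $y$ is binomial, with mean at least $\eta m\ge10^4$. By the inequalities of Markov and Chebyshev, the following hold together with probability at least $0.9$:

- $\|u\|^2\le160M$;
- at most $80M$ of the $x_i$ are bad;
- at least $3\eta m/4$ of the $x_i$ lie in $y$.

Fix $y$ and keys with these properties. Then $\|v\|^2\le2m$ and
$$\langle\mathbf a,v\rangle\ge\tfrac34\eta m-80M-\sqrt{160Mm}\ge\tfrac12\eta m .$$

*Step 3: rounding.* Write $Qv$ as a combination of at most $2m$ relations, and round each coefficient to the nearest integer. The result $v'$ is an integer vector supported on light indices, and $\|v'-Qv\|_\infty\le m$. Hence
$$\langle\mathbf a,v'\rangle\ge\tfrac12Q\eta m-2m^2\ge\tfrac14Q\eta m,\qquad\|v'\|\le3Q\sqrt m .$$
The weights $W$ and $W+v'$ give the same additive part.

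*Step 4: the shift is hard to detect.* Regard each reservoir as drawing an index of the list, and let $Y$ be the tuple of indices drawn under weights $W$. We bound the total variation distance between the laws of $(W,Y)$ and $(W+v',Y)$. We use the Hellinger distance $\|\sqrt P-\sqrt{P'}\|_2$. It bounds total variation, and its square is subadditive over products.

Shifting one weight by 1 has squared Hellinger distance
$$\frac{2T}{\sum_{|j|<T}(T-|j|)^2}\le\frac3{T^2}.$$
By the triangle inequality and subadditivity, $W$ and $W+v'$ are at distance at most $\sqrt3\|v'\|/T$.

Next take two weight vectors in $[T,3T]^{2m}$ that differ by $v'$, and a reservoir with nonempty index set $J$. Let $b$ and $b'$ be their coordinatewise square roots on $J$. The squared Hellinger distance between the two laws of the reservoir is
$$\Big\|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big\|^2\le\frac{4\|b-b'\|^2}{\|b\|^2}\le\frac1{T^2|J|}\sum_{i\in J}(v_i')^2 .$$
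Summing over reservoirs gives $\sum_i\omega_i(v_i')^2/T^2$. This is at most $\|v'\|^2/T^2$, because $v'$ is supported on light indices. Coupling first the weights and then the reservoirs bounds the total variation distance by $3\|v'\|/T\le0.1$.

*Step 5: contradiction.* The decoder gives the same answer on $(W,Y)$ and $(W+v',Y)$. The true answers differ by at least $Q\eta m/4$. This exceeds $12\varepsilon Tm$, since $T\le91Q\sqrt m$ and $\varepsilon\le\eta/(5000\sqrt m)$. So the answer is within $6\varepsilon Tm$ of at most one of them.

By Step 4, the conditional success probability is at most $0.55$. The overall success probability is therefore at most $0.65<2/3$. □

### A.3 Adaptive Upper Bound

**Proof of Theorem 3.** If $2^t<3n$, the claimed saving is $O(n)$ and CocoSketch suffices. Assume otherwise.

*The query is well defined.* Each enlargement frees more than $r$ bits, so there are at most $\lfloor n/r\rfloor$ enlargements and the final $u$ is a core. The function $p_{r,t}(Z_y(x)/r)$ has degree at most $d$ in the bits of $x$. So the counters of $u$ determine the batch total of $L_y$.

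*The residual is small.* We have $u\subseteq y$, and hence $Z_y\le Z_u$. By Lemma 1, $|A_y-L_y|\le2^{-t}$ wherever $Z_u\le r$. Elsewhere the residual is the indicator of
$$E=\{x\in y:Z_u(x)>r\}.$$
If $y$ contains no anchor, the residual is the indicator of $E=y$. In both cases $E$ contains no anchor.

For fixed $y$ there are at most $3^n+1$ candidates for $E$. The anchors miss some candidate that holds a $2^{-t}$ fraction of the batch with probability at most $4^ne^{-3n}\le2^{-t}$. So the mean square of the residual over the batch has expectation at most $3\cdot2^{-t}$.

*Variance.* Condition on the buffered keys. The batch estimates are independent and unbiased. A batch whose keys have weight $w$ contributes variance at most
$$\frac{(wb)^2\cdot3\cdot2^{-t}}{b/2^t}=3bw^2 .$$
The stratified sample is itself unbiased, and it contributes variance at most $w^2$ per stratum. The squared lengths of the epochs that have begun sum to at most $2N^2$. The total variance is therefore at most $8N^2/m\le\varepsilon^2N^2/3$.

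*Memory.* There are $O(n)$ epochs, each with $2^t$ batches. The buffer and the samples hold $O(nm/2^t)$ keys. Since $g\le4^t$, a batch has at most $g^{2\rho}\le2^{4\kappa\lambda}$ cores. Since $r\le2n/\rho$, we have $d\le d':=9\sqrt\kappa\,\lambda/\log(2c)$. Each core therefore has at most
$$(en/d')^{d'}\le2^{O(\sqrt\kappa\log(1/\kappa))\lambda}$$
counters. For small enough κ, there are $\tilde O(1/\varepsilon)$ anchors and counters in total. □

### A.4 Unrestricted Lower Bound

For distributions μ on keys and ν on patterns, let $A^{\mu,\nu}$ be the matrix with entries $\sqrt{\nu(y)}\,A_y(x)\sqrt{\mu(x)}$. Product distributions give tensor products of these matrices.

**Lemma 4.** *If $A^{\mu,\nu}$ has $D$ singular values of size at least $\sigma>16\varepsilon$, then $S(n,\varepsilon)=\Omega(D/n)$.*

*Proof.* By volume, the unit ball of the corresponding right singular space contains $2^D$ vectors $v$ at pairwise distance at least $1/2$. Put $g_v(x)=\sqrt{\mu(x)}\,v(x)$. Then $\|g_v\|_1\le1$, and any two of these signed measures differ by at least $\sigma/2$ on some pattern.

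Let $N_0=\lceil n/\varepsilon^2\rceil$. Make $N_0$ independent draws from the positive part of $g_v$, drawing no packet with the leftover probability. By Hoeffding's inequality, some outcome is a stream whose counts, divided by $N_0$, approximate that part within ε on all $3^n$ patterns. Do the same for the negative part.

Take medians over $O(n)$ independent sketches of each stream. With probability at least $1/2$, they recover $g_v$ within $4\varepsilon$ on every pattern, which identifies $v$. So for some fixed coins, $O(nS)$ bits distinguish $2^{D-1}$ vectors. □

**Uniform keys.** On one bit, let μ be uniform, and let ν give probability $2\delta/3$ to each of 0 and 1. The squared singular values are $1-\delta$ and $\delta/3$. On $n$ bits with $\delta=d/n\le1/2$, we obtain $\binom nd$ singular values whose square is
$$(1-\delta)^{n-d}(\delta/3)^d=2^{-nH(\delta)}3^{-d}\ge\Big((n+1)3^d\tbinom nd\Big)^{-1}.\tag{1}$$

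**Proof of Theorem 4.** Take the largest integer $d\le n/2$ with
$$256(n+1)3^d\tbinom nd<\varepsilon^{-2}.$$
If no $d\ge1$ qualifies, then $1/\varepsilon$ is polynomial in $n$ and the claim is trivial. Since $c\ge4$, the value $\lfloor n/2\rfloor$ does not qualify. Maximality therefore gives $3^d\binom nd=\tilde\Omega(\varepsilon^{-2})$.

From $(n/d)^d\le\varepsilon^{-2}$ we get first $d\le2\lambda$ and then $d\le2\lambda/\log(c/2)$. Lemma 4 and (1) give $S=\tilde\Omega(3^{-d}\varepsilon^{-2})$. The claim follows because $2\log3<3.2$. □

### A.5 Exact Exponent

**Proof of Theorem 5.** We ignore the rounding of parameters, which changes the bounds by factors $2^{o(n)}$.

*Lower bound.* Lemma 4 and (1) cover $[\alpha_1,\alpha_2]$, and monotonicity covers $\alpha\ge\alpha_2$.

For the first interval, consider one bit with $\mu(1)=1/3$, $\nu(0)=1/3$ and $\nu(*)=2/3$. Its singular values are $1/\sqrt3\pm1/3$. These equal $2^\beta(1-\delta_0)$ and $2^\beta\delta_0$, where $\delta_0=\frac12-\frac1{2\sqrt3}$. The uniform example with $\delta=1/4$ has singular values $2^\beta\cdot\frac34$ and $2^\beta\cdot\frac14$.

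Use the first example on $\theta n$ bits and the second on the rest. Choose the smaller singular value on a $\delta_0$ fraction of the first group and on a quarter of the second. This gives $2^{(s-o(1))n}$ singular values of size $2^{(\beta-s)n}$, where $s=\theta H(\delta_0)+(1-\theta)H(1/4)$. Apply Lemma 4 as θ ranges over $[0,1]$.

*Upper bound: halving.* Let $\Phi(x)$ be the unit vector with coordinates
$$\Phi(x)_I=\sqrt{\delta^{|I|}(1-\delta)^{n-|I|}}\;\chi_I(x).$$
Its inner products are the kernel of §4.3.

Keep one buffer for each weight $2^j$. When a buffer holds $2b$ keys, pair them as $(x_i,x_i')$ and put $v_i=(\Phi(x_i)-\Phi(x_i'))/2$. Starting from $U_0=0$, let $\theta_i=\langle U_{i-1},v_i\rangle/\Lambda$, draw a sign $z_i$ with mean $-\theta_i$, and put $U_i=U_{i-1}+z_iv_i$. Move $x_i$ to the next buffer if $z_i=1$, and move $x_i'$ otherwise. Only the keys and signs need to be stored, because $\theta_i$ can be computed from kernel values.

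If $|\theta_i|>1$, the algorithm fails. For the analysis, put $z_i=-\theta_i$ in that case. Then
$$U_i=(I-v_iv_i^{\mathsf T}/\Lambda)U_{i-1}+(z_i+\theta_i)v_i .$$
For $\Lambda\ge1$ and every vector $w$, we have
$$\|(I-v_iv_i^{\mathsf T}/\Lambda)w\|^2\le\|w\|^2-\langle w,v_i\rangle^2/\Lambda .$$
Hoeffding's lemma and induction give $\mathbb Ee^{\langle w,U_i\rangle}\le e^{\Lambda\|w\|^2/2}$. Hence $|\langle w,U_i\rangle|\le\Lambda\|w\|$ except with probability $2e^{-\Lambda/2}$.

Take Λ to be a large multiple of $n$, and fix $w$. By a union bound, with probability at least $2/3$ no step fails and every halving at weight $2^j$ changes the total of $\langle w,\Phi\rangle$ by at most $2^{j+1}\Lambda\|w\|$. There are at most $N/(2^{j+1}b)$ such halvings for each of $O(n)$ weights. So $b=\tilde O(1+\|w\|/\varepsilon)$ gives error at most $\varepsilon N$.

*Upper bound: the queries.* If $y$ fixes a set $F$ of $k$ bits, then $A_y=2^{-k}\sum_{I\subseteq F}\pm\chi_I$. For $\delta=1/4$ we have $A_y=\langle w,\Phi\rangle$ with $\|w\|^2=(4/3)^n$. This settles the first interval, without using the Walsh counters.

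On the second interval, the at most $2^{nH(\delta)}$ counters handle the terms with $|I|\le\delta n$. Since $\binom kj3^j\le4^k$, the remaining terms form $\langle w,\Phi\rangle$ with
$$\|w\|^2\le\sum_{j>\delta n}3^{-j}\delta^{-j}(1-\delta)^{j-n}\le n\,3^{-\delta n}2^{nH(\delta)} .$$
The last step holds because the summands do not increase with $j$ when $\delta\ge1/4$. Thus $\|w\|/\varepsilon\le\sqrt n\,2^{nH(\delta)}$.

An exact table handles the third interval. □

### A.6 The Remaining Gap

**Proof of Theorem 6.** Write $s=s_m$ and $\ell=\log(2s(m+1))$. One of the $s$ sets has density at least $1/(2s)$. Let $B$ be its indicator matrix.

Map each column to the $s$-bit key that records which of that set's rectangles contain the column. Map each row to the pattern that fixes to 0 the bits of the rectangles containing the row. Let μ and ν be the images of the uniform distributions. Then $A^{\mu,\nu}$ has the same nonzero singular values $\sigma_1\ge\sigma_2\ge\cdots$ as $2^{-m}B$.

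The Walsh–Hadamard matrix has operator norm $2^{m/2}$, and its inner product with $B$ is at least $4^m/(2s)$. So $\sum_j\sigma_j\ge2^{m/2}/(2s)$, and some $j\le2^m$ has $j\sigma_j\ge2^{m/2-\ell}$. Since also $j\sigma_j^2\le1$, we get
$$j\ge2^{m-2\ell},\qquad\sigma_j\ge2^{-m/2-\ell}.$$

Apply Lemma 4 to tensor powers of this matrix, padding the keys with zeros as needed. For every $c\ge\max\{1,2s/m\}$, this gives
$$\Delta(c)\le2-\frac{m-2\ell}{m/2+\ell}\le\frac{8\ell}m .$$
Suppose that $s_m\le m^a$ for a constant $a\ge1$ and infinitely many $m$. Then $\Delta(m^a)=O((\log m)/m)$ for those $m$, which contradicts $\Delta(c)\ge c^{-o(1)}$. □
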